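\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\title{Sampling-and-Learning without Error Conditions:\\
A Sharp Speedup at All but a Few Accuracy Levels\\
for Plateau-Free Problems with VC Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling-and-learning algorithms, introduced by Yu and Qian as an abstraction of evolutionary algorithms, learn where the good solutions lie and sample there. Their known speedups over uniform search need extra conditions, such as the \emph{error-target independence}. We show that learnability is enough, provided that a few accuracy levels may be skipped. Level $\ell$ asks for a solution in the best $2^{-\ell}$ fraction of the space, which costs uniform search about $2^\ell$ queries. Suppose that the objective has no plateau and that its sublevel sets belong to a known class of VC-dimension $d$. We give one comparison-based algorithm whose query complexity, for every integer $s\ge1$ and any fixed confidence, is at most $\mathrm{poly}(d,s)\,2^{\ell-s}$ at all but fewer than $ds$ of the levels $\ell=1,2,\ldots$ The exceptional levels depend on the objective, and their number $ds$ is asymptotically optimal in the worst case over such classes. In geometric mean over the first $L$ levels, the worst-case complexity is that of uniform search raised to the power $1-1/d$, up to factors polynomial in $d$ and $L$. In this averaged sense, a class allows a distribution-free polynomial speedup if and only if its VC-dimension is finite. The results count noiseless queries and do not bound running time.
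\end{abstract}

\section{Introduction}

Evolutionary algorithms (EAs) are applied to objectives about which little is known, in the hope that evaluated solutions tell something about the unevaluated ones. By the No-Free-Lunch Theorem \cite{nfl}, this hope needs an assumption. In classification, the right assumption has long been known: learning from random examples is possible under every distribution exactly when the VC-dimension is finite \cite{vc,behw}. It is natural to ask what the same assumption is worth in optimization.

Yu and Qian \cite{yuqian} made the question precise. They summarized many EAs in the \emph{sampling-and-learning} (SAL) framework, and singled out the \emph{sampling-and-classification} (SAC) algorithms, which learn a sublevel set of the objective and sample from the area classified as positive. Measuring the \emph{probable-absolute-approximate} (PAA) query complexity, they obtained a polynomial speedup over uniform search on two function classes under the error-target independence condition. Adding the one-side-error condition, they obtained a super-polynomial speedup on one of them. The first condition concerns the position of the classification errors relative to the unknown optimum. How to satisfy the conditions, and what the framework can do under other assumptions, were left open.

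Later analyses also use more than learnability. The bounds in \cite{racos,discrete} rest on assumptions about the dependence between the errors and the target. Malherbe, Contal and Vayatis \cite{rankopt} assume a known class of rankings and derive rates under regularity of the level sets. The closest result is due to Hashimoto, Yadlowsky and Duchi \cite{hyd}. They obtain linear convergence when the sublevel sets lie in a VC class, with batches whose size grows with the disagreement coefficient. This coefficient can be as large as the solution space. There is a real obstacle here: at any prescribed accuracy, a class of VC-dimension $2$ can hide a needle that no algorithm finds much faster than uniform search.

In this work, we show that the obstacle cannot occur at many accuracies for the same objective, and we determine how often it can occur. Let level $\ell$ ask for a solution in the best $2^{-\ell}$ fraction of the space. Consider objectives without plateaus whose sublevel sets lie in a known class $\cH$, under a known sampling distribution.
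\begin{itemize}
\item[a)] If $VC(\cH)\le d$, one algorithm achieves, for every $s$, a speedup of $2^s/\mathrm{poly}(d,s)$ at all but fewer than $ds$ of the infinitely many levels (Theorem \ref{thm-main}). In geometric mean over the levels, its complexity is that of uniform search to the power $1-1/d$, up to lower-order factors (Corollary \ref{cor-mean}).
\item[b)] For some class of VC-dimension at most $d$, no algorithm improves the count $ds$ by a constant factor or lowers the exponent $1-1/d$ (Theorem \ref{thm-lower}). If $VC(\cH)=\infty$, the worst-case averaged speedup is bounded by a constant. Finite VC-dimension is thus equivalent to a distribution-free averaged polynomial speedup (Corollary \ref{cor-iff}).
\item[c)] A SAC algorithm with a single classification step already achieves a speedup of order $2^s$ at all but $32ds$ levels. It also applies, with finitely many exceptional levels, to every class that obeys the uniform law of large numbers under the sampling distribution (Theorem \ref{thm-sac}).
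\end{itemize}

Our learner does not fit the positive examples tightly. It considers the $d$-tuples of solutions that could all be better than the best-so-far solution. Such tuples are rare, so among any $d$ actual improvements some must be predictable from the earlier ones. The use of probabilities of tuples as a potential is adapted from Hanneke's work on active learning \cite{activized}, and from its use by Goel, Hanneke, Moran and Shetty \cite{ghms} in prediction with abstention. The results of \cite{bhv,activized}, that active learning is asymptotically better than passive learning for each fixed target, are the closest qualitative analogue of ours. They concern a different problem and give no uniform rate of improvement.

Section 2 introduces the learner and analyzes the SAC algorithm. Section 3 proves the sharp comparison with uniform search, and Section 4 concludes.

\section{Sampling-and-Learning without Error Conditions}

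Let $X$ be a solution space, continuous or discrete, with a probability distribution $\mu$. In \cite{yuqian}, $\mu$ is the uniform distribution on a compact subset of $\mathbb R^n$. For any $\mu$, we call i.i.d.\ sampling from $\mu$ the \emph{uniform search}. Let $\cH$ be a class of subsets of some set containing $X$. A \emph{trace} of $\cH$ on $Z$ is a set $H\cap Z$ with $H\in\cH$. The set $Z$ is \emph{shattered} if all its subsets are traces, and $VC(\cH)$ is the largest size of a shattered set. We write $\Delta(n)$ for the expected number of traces on $n$ i.i.d.\ samples from $\mu$.

An algorithm knows $\mu$ and $\cH$, and only its evaluations of the objective are counted. As usual in learning theory, we assume that the sets defined below by quantifying over $\cH$ are measurable. This holds for all concrete classes in this paper. Logarithms are to base $2$, $d\ge1$ is an integer, and $\Lambda=\lceil\log(1/\delta)\rceil$ for $0<\delta<1$.

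\begin{definition}[Admissible Problem]
A measurable function $f:X\to\mathbb R$, to be minimized, is admissible if
\begin{itemize}
\item[a)] every nonempty sublevel set $D_\alpha=\{x\in X\mid f(x)\le\alpha\}$ is a trace of $\cH$ on $X$; and
\item[b)] $f$ has no plateau: $\pr(f(z)=f(z'),\ z\ne z')=0$ for independent $z,z'\sim\mu$.
\end{itemize}
\end{definition}

Part b) holds if every level set of $f$ has measure zero, and also if $f$ is injective. It implies that a finite i.i.d.\ sample almost surely has a unique best point, and we ignore the null event that it does not. Some assumption of this kind is needed. If $f$ is constant except at one hidden point of a finite space, the sublevel sets lie in a class of VC-dimension at most $2$, and no target can be found substantially faster than by uniform search.

\begin{definition}[PAA Query Complexity at a Level]
For an integer $\ell\ge1$, the target of level $\ell$ is
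\[
G_\ell=\big\{x\in X\mid \mu\{x'\mid f(x')<f(x)\}<2^{-\ell}\big\}.
\]
The complexity $Q_\ell(\delta)$ of an algorithm on $f$ is the least $q$ such that, with probability at least $1-\delta$, one of its first $q$ queries lies in $G_\ell$. The averaged complexity is the geometric mean $\bar Q_L(\delta)=\big(\prod_{\ell=1}^LQ_\ell(\delta)\big)^{1/L}$.
\end{definition}

We always have $\mu(G_\ell)\ge2^{-\ell}$, and a solution at least as good as a member of $G_\ell$ is in $G_\ell$. If $\mu(D_{\alpha^*})\ge2^{-\ell}$ then $G_\ell\subseteq D_{\alpha^*}$, so $Q_\ell(\delta)$ bounds the PAA complexity of \cite{yuqian} at the approximation level $\alpha^*$. On an admissible problem, uniform search has $Q_\ell(\delta)=\Theta(2^\ell\Lambda)$ for $\delta\le1/2$, whenever $\mu$ has no atoms or is uniform on at least $2^\ell$ points. The baseline for $\bar Q_L$ is therefore
\[
U_L=\Big(\prod\nolimits_{\ell=1}^L2^\ell\Big)^{1/L}=2^{(L+1)/2}.
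\]

\subsection{The Predictors}

Fix a tuple length $k\ge1$. For a finite sample $S$ and a point $y\in S$, let $P_{S,y}$ be the set of tuples $(x_1,\ldots,x_k)\in X^k$ for which there are $H,H'\in\cH$, both containing $x_1,\ldots,x_k$, with
\[
H\cap S=\emptyset\qquad\text{and}\qquad H'\cap S=\{y\}.
\]
For a tuple $a$ of length $j\le k$, let
\[
\varphi_{S,y}(a)=\mu^{k-j}\{w\in X^{k-j}\mid (a,w)\in P_{S,y}\}.
\]
Thus $\varphi_{S,y}(\emptyset)=\mu^k(P_{S,y})$, and on tuples of length $k$ the function $\varphi_{S,y}$ is the indicator of $P_{S,y}$.

A \emph{predictor} is a triple $\pi=(S,y,a)$ in which $a$ has length less than $k$. Its \emph{score} for a solution $x$ is
\[
r_\pi(x)=\min\big\{i\in\{0,1,2,\ldots\}\mid \varphi_{S,y}(a,x)\le2^i\varphi_{S,y}(a)\big\},
\]
with $\min\emptyset=\infty$. Computing a score takes no query. Lemma \ref{lem-score} says that a random solution rarely has a high score, while any $k$ improvements have a high total score.

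\begin{lemma}\label{lem-score}
a) For every predictor $\pi$ and every integer $i\ge1$, $\mu\{x\mid r_\pi(x)\ge i\}\le2^{1-i}$.

b) Let $f$ be admissible, let $y$ be the unique best point of $S$, and let $f(x_j)<f(y)$ for $j=1,\ldots,k$. Then, with $\pi_j=(S,y,(x_1,\ldots,x_{j-1}))$,
\[
\sum\nolimits_{j=1}^k r_{\pi_j}(x_j)\ \ge\ \log\frac1{\varphi_{S,y}(\emptyset)}.
\]
\end{lemma}
\begin{proof}
a) By Fubini's theorem, $\int\varphi_{S,y}(a,x)\,\mathrm d\mu(x)=\varphi_{S,y}(a)$. The event $r_\pi(x)\ge i$ means $\varphi_{S,y}(a,x)>2^{i-1}\varphi_{S,y}(a)$. It is null if $\varphi_{S,y}(a)=0$, and otherwise Markov's inequality applies.

b) The sublevel sets at $\max_jf(x_j)$ and at $f(y)$ show that $(x_1,\ldots,x_k)\in P_{S,y}$. We may assume that the sum $R$ of the scores is finite. Applying the definition of the score $k$ times gives $1=\varphi_{S,y}(x_1,\ldots,x_k)\le2^R\varphi_{S,y}(\emptyset)$.
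\end{proof}

Learnability enters through Lemma \ref{lem-rare}. Its proof combines a standard permutation argument with the Sauer--Shelah lemma \cite{sauer,shelah}, which states that a family of subsets of an $n$-element set with VC-dimension at most $v$ has at most $\sum_{i\le v}\binom ni$ members.

\begin{lemma}\label{lem-rare}
Let $f$ be admissible, let $S$ consist of $m$ i.i.d.\ samples from $\mu$, and let $y$ be its best point.

a) For every $k$, $\E\,\varphi_{S,y}(\emptyset)\le\Delta(m+k)\big/\binom{m+k}k$.

b) If $VC(\cH)\le d$ and $k=d$, then $\E\,\varphi_{S,y}(\emptyset)\le3d/m$.
\end{lemma}
\begin{proof}
Let $n=m+k$. Draw $z_1,\ldots,z_n$ i.i.d.\ from $\mu$, and let $Z$ be the set of these points. Independently choose a uniformly random $k$-element set $T$ of indices. Call $T$ \emph{good} if $(z_i)_{i\in T}\in P_{S',y'}$, where $S'=(z_i)_{i\notin T}$ and $y'$ is the best point of $S'$. Then $\E\,\varphi_{S,y}(\emptyset)=\pr(T\text{ is good})$. We bound this probability given $z_1,\ldots,z_n$.

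If $T$ is good, then $Z_T=\{z_i\mid i\in T\}$ is a trace on $Z$ and is disjoint from $S'$. Hence $T=\{i\mid z_i\in Z_T\}$, even when samples repeat, and different good sets give different traces. This proves a).

For b), we may assume $m\ge2d$. Let $u$ be an index of the best point of $Z$, so that $\pr(u\in T)=d/n$. If $T$ is good and $u\notin T$, then $y'=z_u$, and $Z_T$ belongs to
\[
\mathcal A=\{A\subseteq Z\setminus\{z_u\}\mid A\text{ and }A\cup\{z_u\}\text{ are both traces on }Z\}.
\]
If $\mathcal A$ shatters a set $B$, then $\cH$ shatters $B\cup\{z_u\}$. So $VC(\mathcal A)\le d-1$, and
\[
|\mathcal A|\le\sum\nolimits_{i\le d-1}\binom{n-1}i\le2\binom{n-1}{d-1},
\]
because consecutive terms have ratio $i/(n-i)\le1/2$. Therefore
\[
\pr(T\text{ is good})\le\frac dn+2\binom{n-1}{d-1}\Big/\binom nd=\frac{3d}n.\qedhere
\]
\end{proof}

\subsection{A Sampling-and-Classification Algorithm}

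Algorithm \ref{alg-sac} is a SAC algorithm with one iteration. It sets the threshold at the best value in an initial sample instead of presetting it. The classifier sees only the binary labels of the current data set. It changes its positive area whenever this area misses a positive example.

\begin{algorithm}[t]
\caption{SAC with a single classification step}\label{alg-sac}
\begin{algorithmic}[1]
\REQUIRE Tuple length $k$, initial sample size $m_0$, integers $s\ge1$ and $b\ge0$
\STATE Evaluate a sample $S$ of size $m_0$ and further samples $x_1,\ldots,x_{2^b}$, all i.i.d.\ from $\mu$
\STATE Let $y$ be the best point of $S$, and let $a$ be the empty tuple
\FOR{$i=1$ to $2^b$}
\STATE If $f(x_i)<f(y)$, $r_{(S,y,a)}(x_i)\le s$, and $a$ has length less than $k-1$, append $x_i$ to $a$
\ENDFOR
\STATE Let the positive area be $A=\{x\mid r_{(S,y,a)}(x)>s\}$
\STATE If $\mu(A)>0$, evaluate $4\cdot2^b$ i.i.d.\ samples from $\mu$ conditioned on $A$
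\RETURN the best evaluated solution
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-sac}
Suppose that $VC(\cH)\le d$ or, more generally, that $\log\Delta(n)=o(n)$. For every integer $s\ge1$ there are $k$, $m_0$ and a finite number $N$ with the following property. For every admissible $f$ and all but at most $N$ levels $\ell$, Algorithm \ref{alg-sac} with $b=\ell-s$ makes at most $6\cdot2^{\ell-s}$ queries and finds a solution in $G_\ell$ with probability at least $1/2$. If $VC(\cH)\le d$, one can take $N=32ds$.
\end{theorem}
\begin{proof}
We first choose $k$ and $m_0$, independently of $f$, so that $\E\,\varphi_{S,y}(\emptyset)\le2^{-ks}/16$. If $VC(\cH)\le d$, Lemma \ref{lem-rare}b) allows $k=d$ and $m_0=48d\,2^{ds}$. In the general case, put $m_0+k=2^{s+1}k$. Then $\binom{m_0+k}k\ge2^{(s+1)k}$, while $\Delta(m_0+k)\le2^{k-4}$ for large $k$, so Lemma \ref{lem-rare}a) applies. By Markov's inequality, the event $\cE=\{\varphi_{S,y}(\emptyset)<2^{-ks}\}$ has probability at least $15/16$.

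To treat all levels together, run the loop on an infinite i.i.d.\ sequence $x_1,x_2,\ldots$ Let $D=\{x\mid f(x)<f(y)\}$, and let $A_b$ be the positive area after $2^b$ steps. Call a step a \emph{miss} if its sample lies in $D$ but outside the current positive area. On $\cE$ there are at most $k-1$ misses. Indeed, the first $k$ misses would have total score at most $ks$, contradicting Lemma \ref{lem-score}b).

For $\ell\ge s$, let $F_\ell$ be the event that $\cE$ holds and $\mu(D\setminus A_{\ell-s})>2^{-\ell-1}$. Given $F_\ell$, with probability at least $1-1/e>1/2$ one of the next $2^{\ell+1}$ samples falls in $D\setminus A_{\ell-s}$. The first such sample is a miss, and its index lies in $(2^{\ell-s},2^{\ell+2}]$. Each index lies in at most $s+2$ of these intervals. Hence
\[
\sum\nolimits_{\ell\ge s}\pr(F_\ell)\le2(k-1)(s+2).
\]
Discard the levels with $\pr(F_\ell)>1/4$ and those with $2^{\ell-s}<m_0$. There are at most $N=8(k-1)(s+2)+s+\log m_0$ of them, which is at most $32ds$ in the VC case.

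At any other level, the number of queries is at most $m_0+5\cdot2^b\le6\cdot2^b$. If $y\in G_\ell$, the algorithm has succeeded. Otherwise $G_\ell\subseteq D$, and on $\cE\setminus F_\ell$ we have $\mu(G_\ell\cap A_b)\ge2^{-\ell-1}$. Since $\mu(A_b)\le2^{-s}$ by Lemma \ref{lem-score}a), each sample from the positive area then lies in $G_\ell$ with probability at least $2^{-b-1}$. The failure probability is at most $1/16+1/4+e^{-2}<1/2$.
\end{proof}

The assumption $\log\Delta(n)=o(n)$ is equivalent to the uniform convergence of empirical frequencies over $\cH$ under $\mu$. The entropy criterion is due to \cite{vc}, and \cite{blm} shows that the order of the logarithm and the expectation in it does not matter. The assumption covers classes of infinite VC-dimension, such as the unions of a bounded number of convex sets in a cube with the uniform distribution.

The parameters $s$ and $b$ can be removed by time-sharing, in the manner of Levin's universal search \cite{levin}.

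\begin{lemma}\label{lem-share}
For $s\ge1$ and $b\ge0$, let $\mathcal A_{s,b}$ be a procedure that makes at most $K_s2^b$ queries, where $K_s\ge1$. For each $\delta$ there is one algorithm such that, for all $f$ and $\ell$, $Q_\ell(\delta)\le2\cdot2^\ell\Lambda$, and moreover
\[
Q_\ell(\delta)\le8s^2K_s2^b\Lambda
\]
for every pair $(s,b)$ such that $\mathcal A_{s,b}$ finds a solution in $G_\ell$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
List the pairs in nondecreasing order of the key $s^2K_s2^b$, and run each procedure $\Lambda$ times independently. The pairs with key at most $M$ use at most $\Lambda\sum_{s\ge1}2M/s^2\le4M\Lambda$ queries. Alternate these queries with those of uniform search, which doubles the cost. The first bound holds because $2^\ell\Lambda$ uniform samples all miss $G_\ell$ with probability at most $e^{-\Lambda}\le\delta$.
\end{proof}

\begin{corollary}\label{cor-little}
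If $\log\Delta(n)=o(n)$, then for each $\delta$ one algorithm has $Q_\ell(\delta)=o(2^\ell)$ as $\ell\to\infty$ on every admissible $f$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem-share} to Algorithm \ref{alg-sac}, stopped after $6\cdot2^b$ queries. By Theorem \ref{thm-sac}, $\limsup_\ell Q_\ell(\delta)/2^\ell\le48s^22^{-s}\Lambda$ for every $s$.
\end{proof}

\section{SAL Algorithms v.s.\ Uniform Search}

The constant in front of $ds$ determines the exponent of the polynomial speedup. In this section we show that its optimal value is $1$.

\subsection{A Sharp Polynomial Acceleration}

Algorithm \ref{alg-sac} loses about $ds$ levels to its initial sample, and then about $s$ levels to each miss. Algorithm \ref{alg-sal} avoids paying twice. It starts a new predictor in every iteration, so it needs only a small initial sample. It also uses the size of the scores, so that a miss with score $g$ costs only $s-g$ levels. The scores of the last $d$ misses will then pay for all levels before them.

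Throughout this subsection, $VC(\cH)\le d$, $f$ is admissible, the tuple length is $k=d$, and $\kappa=48d^2s$.

\begin{algorithm}[t]
\caption{SAL with a short history of predictors}\label{alg-sal}
\begin{algorithmic}[1]
\REQUIRE Integers $s\ge1$ and $b\ge0$
\STATE Evaluate a sample $S$ of $\kappa$ i.i.d.\ solutions from $\mu$, and let $y$ be the best
\STATE $\Pi=\emptyset$, $c=0$
\FOR{$t=1$ to $b+s$}
\STATE $\Pi'=\Pi\cup\{(S,y,\emptyset)\}$ and $h_t=\max_{\pi\in\Pi'}r_\pi$ \hfill (learning)
\STATE Draw a batch $Z_t$ of $\kappa2^{t-1}$ i.i.d.\ solutions from $\mu$, without evaluating them
\STATE Evaluate those $z\in Z_t$ with $h_t(z)\ge t-b$ \hfill (sampling)
\IF{the best of them, $x$, exists and $f(x)<f(y)$}
\STATE $y=x$
\IF{$h_t(x)<\min\{s,t-c\}$}
\STATE $c=t-h_t(x)$ \hfill (a miss)
\STATE $\Pi=\{(S',y',(a,x))\mid(S',y',a)\in\Pi',\ a\text{ has length less than }d-1\}$
\ENDIF
\ENDIF
\STATE Add all of $Z_t$ to $S$
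\ENDFOR
\RETURN $y$
\end{algorithmic}
\end{algorithm}

The solutions evaluated in iteration $t$ are i.i.d.\ samples from $\mu$ conditioned on the positive area $\{h_t\ge t-b\}$. So this is a SAL algorithm that uses its last hypothesis, with two small liberties: the sample size is random, and the learner remembers the draws it rejected. A predictor keeps the values that $S$ and $y$ had when it was created.

\begin{lemma}\label{lem-cost}
The expected number of queries of Algorithm \ref{alg-sal} is at most $2\kappa ds\,2^b$.
\end{lemma}
\begin{proof}
The predictors in $\Pi'$ have tuples of distinct lengths, so there are at most $d$ of them. The hypothesis $h_t$ is fixed before $Z_t$ is drawn. By Lemma \ref{lem-score}a), an iteration $t>b$ therefore makes at most $\kappa2^{t-1}\cdot d\,2^{1-(t-b)}=\kappa d\,2^b$ queries in expectation. There are $s$ such iterations, and $\kappa2^b$ queries precede them.
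\end{proof}

To compare all values of $b$ at once, define the \emph{reference run} as Algorithm \ref{alg-sal} changed to evaluate every solution of every batch and never to stop. It depends on $s$ but not on $b$. Let $S_t,y_t,c_t$ be its variables after iteration $t$, with $t=0$ for the initial values. Then $S_t$ consists of $\kappa2^t$ i.i.d.\ samples, $y_t$ is their best point, and $c_t$ is nonnegative and nondecreasing. Call level $\ell$ \emph{late} if $c_\ell>\ell-s$. In particular, every $\ell<s$ is late.

\begin{lemma}\label{lem-couple}
If $\ell$ is not late, then Algorithm \ref{alg-sal} with $b=\ell-s$, using the same draws as the reference run, returns $y_\ell$.
\end{lemma}
\begin{proof}
We show by induction on $t\le\ell$ that both runs have the same variables after iteration $t$. If $Z_t$ contains no improvement, neither run changes $y$, $c$ or $\Pi$. Otherwise $y_t$ is the best point of $Z_t$. If the reference run has no miss in this iteration, then $c_t=c_{t-1}$ and $h_t(y_t)\ge\min\{s,t-c_t\}$. If it has a miss, then $h_t(y_t)=t-c_t$. In both cases
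\[
h_t(y_t)\ge\min\{s,t-c_t\}\ge t-b,
\]
since $t\le b+s$ and $c_t\le c_\ell\le b$. Thus Algorithm \ref{alg-sal} evaluates $y_t$ and makes the same update.
\end{proof}

\begin{lemma}\label{lem-late}
With probability at least $3/4$, fewer than $ds$ of the levels $\ell=1,2,\ldots$ are late.
\end{lemma}
\begin{proof}
Let $\cE$ be the event that $\varphi_{S_{t-1},y_{t-1}}(\emptyset)\le2^{-\min\{t,ds\}}$ for all $t\ge1$. By Lemma \ref{lem-rare}b) and Markov's inequality, it fails with probability at most
\[
\sum_{t\ge1}\frac{3d\,2^{\min\{t,ds\}}}{\kappa2^{t-1}}=\frac{6d\,(ds+1)}\kappa\le\frac14 .
\]
Assume $\cE$. Consider any $d$ consecutive misses of the reference run, in iterations $t_1<\cdots<t_d$, with scores $g_j=h_{t_j}(y_{t_j})\in\{0,\ldots,s-1\}$. In iteration $t_j$, the set $\Pi'$ contains the predictor
\[
\big(S_{t_1-1},\ y_{t_1-1},\ (y_{t_1},\ldots,y_{t_{j-1}})\big),
\]
whose score for $y_{t_j}$ is thus at most $g_j$. All of $y_{t_1},\ldots,y_{t_d}$ are better than $y_{t_1-1}$. Lemma \ref{lem-score}b) gives $\sum_jg_j\ge\min\{t_1,ds\}$. As $\sum_jg_j<ds$, we conclude that
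\begin{equation}\label{eq-pay}
t_1\le g_1+\cdots+g_d<ds .
\end{equation}
In particular, there are finitely many misses.

Before the first miss we have $c_\ell=0$, so at most $s-1$ of these levels are late. Charge every other late level $\ell$ to the latest miss in an iteration $t\le\ell$. If this miss has score $g$, then $c_\ell=t-g$, so $t\le\ell<t+s-g$. A miss with score $g$ is therefore charged at most $s-g$ times.

If there are fewer than $d$ misses, at most $(s-1)+(d-1)s=ds-1$ levels are late. Otherwise apply \eqref{eq-pay} to the last $d$ misses. Even if all levels below $t_1$ are late, the number of late levels is at most
\[
(t_1-1)+\sum\nolimits_{j=1}^d(s-g_j)\le ds-1.\qedhere
\]
\end{proof}

The late levels are random. Theorem \ref{thm-main} replaces them by a fixed set of the same size.

\begin{theorem}\label{thm-main}
Let $VC(\cH)\le d$. For every $\mu$ and $0<\delta<1$ there is one comparison-based algorithm with the following property. For every admissible $f$ and every integer $s\ge1$, the bound
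\[
Q_\ell(\delta)\le10^4\,d^4s^5\,2^{\ell-s}\,\Lambda
\]
holds for all but fewer than $ds$ of the levels $\ell=1,2,\ldots$ At every level, $Q_\ell(\delta)\le2\cdot2^\ell\Lambda$.
\end{theorem}
\begin{proof}
Fix $f$ and $s$. Let $p_\ell$ be the probability that $\ell$ is not late and $y_\ell\in G_\ell$. We have $\pr(y_\ell\notin G_\ell)\le(1-2^{-\ell})^{\kappa2^\ell}\le e^{-\kappa}$. Take any set $J$ of $ds$ levels. By Lemma \ref{lem-late}, with probability at least $3/4$ some level of $J$ is not late, so
\[
\sum\nolimits_{\ell\in J}p_\ell\ge\frac34-ds\,e^{-\kappa}\ge\frac12 .
\]
Hence fewer than $ds$ levels have $p_\ell<1/(2ds)$. At every other level we have $\ell\ge s$, and by Lemma \ref{lem-couple}, Algorithm \ref{alg-sal} with $b=\ell-s$ finds a solution in $G_\ell$ with probability at least $1/(2ds)$.

Let $\mathcal A_{s,b}$ consist of $4ds$ independent runs of Algorithm \ref{alg-sal}, stopped after $K_s2^b$ queries in total, where $K_s=24\kappa d^2s^2=1152\,d^4s^3$. By Lemma \ref{lem-cost} and Markov's inequality, the runs are cut short with probability at most $1/3$. So at the levels above, $\mathcal A_{s,\ell-s}$ fails with probability at most $e^{-2}+1/3<1/2$. Lemma \ref{lem-share} completes the proof.
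\end{proof}

\begin{corollary}\label{cor-mean}
Let $VC(\cH)\le d$. For every admissible $f$ and every $L\ge1$, the algorithm of Theorem \ref{thm-main} satisfies
\[
\bar Q_L(\delta)\le2\cdot10^4\,d^4L^5\Lambda\cdot U_L^{\,1-1/d}.
\]
\end{corollary}
\begin{proof}
Sort the ratios $2^\ell/Q_\ell(\delta)$, $\ell\le L$, in nondecreasing order. For $j\ge d$, apply Theorem \ref{thm-main} with $s=\lfloor j/d\rfloor$. Fewer than $j$ levels are exceptional, so the $j$-th ratio is at least $2^{j/d-1}/(10^4d^4L^5\Lambda)$. For $j<d$, the same follows from $Q_\ell(\delta)\le2\cdot2^\ell\Lambda$. Take the geometric mean over $j$.
\end{proof}

\subsection{The Limits of Acceleration}

The lower bounds below hold for all randomized algorithms, which may query any solution and see its exact value.

Call the intervals $[2i,2i+1]$, $i=0,1,2,\ldots$, \emph{columns}, and let $\Omega$ be their union. A \emph{cap} is an initial part $[2i,2i+w]$ of a column. Let $\cH_d$ consist of the unions of one set $\Omega\cap(-\infty,\theta]$ and at most $d-1$ caps.

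\begin{lemma}\label{lem-class}
$VC(\cH_d)\le d$, and $\cH_d$ is closed under intersection.
\end{lemma}
\begin{proof}
A member of $\cH_d$ meets each column in a cap or not at all, so a shattered set has at most one point per column. Let $u_0<\cdots<u_d$ lie in distinct columns. A member that avoids $u_0$ has $\theta<u_0$, and would need $d$ caps to contain $u_1,\ldots,u_d$. So these points are not shattered.

If $H,H'\in\cH_d$ have $\theta\le\theta'$, then $H\cap H'$ is the union of $\Omega\cap(-\infty,\theta]$ and the intersections of the caps of $H$ with $H'$. Each of these intersections is a cap or is empty.
\end{proof}

\begin{theorem}\label{thm-lower}
For all integers $d\ge2$ and $s\ge1$ there is a compact set $X\subset\mathbb R$ of length $1$, with uniform distribution $\mu$, such that the following holds. For every algorithm there is a continuous injective $f$, admissible for $\cH_d$, with
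\[
Q_\ell(1/2)\ge\frac{2^{\ell-s}}{8d^2}\quad\text{for all }\ell\le ds,\qquad
Q_s(1/2)\ge\frac{2^s}{8d^2},\qquad
\bar Q_{ds}(1/2)\ge\frac{U_{ds}^{\,1-1/d}}{12d^2}.
\]
\end{theorem}
\begin{proof}
For $j=1,\ldots,d-1$, take $M_j=\lfloor2^{js}/d\rfloor$ caps of length $2^{-js}$, which we call the caps of type $j$. Add one more cap to make the total length $1$. Put all caps in different columns, and let $X$ be their union. For each $j$ with $M_j\ge1$, independently choose a uniformly random cap $N_j$ of type $j$, the $j$-th \emph{needle}. Fix $W>\max X$, and let
\[
f(x)=\begin{cases}x-jW,&x\in N_j,\\ x,&x\text{ lies in no needle.}\end{cases}
\]
This function is continuous and injective. For $\alpha\ge0$, the set $D_\alpha$ is the union of $X\cap(-\infty,\alpha]$ and the needles. For $\alpha<0$, it is a union of initial parts of needles. So $f$ is admissible.

We claim that some choice of the needles satisfies
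\begin{equation}\label{eq-stair}
Q_\ell(1/2)\ge2^{js}/(8d^2)\qquad\text{for all }0\le j\le d-1\text{ and all levels }\ell\ge js.
\end{equation}
Since $Q_\ell\ge1$, we need only consider $j$ with $2^{js}>8d^2$. Then $M_i\ge2^{is}/(2d)$ for all $i\ge j$. A solution outside $N_j\cup\cdots\cup N_{d-1}$ is worse than all of $N_j$, which has measure $2^{-js}$. Hence $G_\ell\subseteq N_j\cup\cdots\cup N_{d-1}$ for $\ell\ge js$.

Fix the random bits of the algorithm and all needles except $N_i$. Until a query hits $N_i$, the answers are those that would be given if $N_i$ were absent. So $q$ queries hit $N_i$ with probability at most $q/M_i$. For $q=\lfloor2^{js}/(8d^2)\rfloor$, they hit $N_j\cup\cdots\cup N_{d-1}$ with probability at most
\[
q\sum\nolimits_{i\ge j}2d\,2^{-is}\le4dq\,2^{-js}\le\frac1{2d}.
\]
By Markov's inequality, the choices of needles for which this hitting probability is at least $1/2$ form at most a $1/d$ fraction of all choices. There are at most $d-1$ values of $j$ to consider, so some choice avoids all these sets. This proves \eqref{eq-stair}.

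Taking $j=\lceil\ell/s\rceil-1$ gives the first bound, and $j=1$ gives the second. With the former choice, each $j\in\{0,\ldots,d-1\}$ is used for $s$ levels. Hence $\bar Q_{ds}(1/2)\ge2^{(d-1)s/2}/(8d^2)$, which implies the third bound.
\end{proof}

The first bound shows that $ds$ in Theorem \ref{thm-main} cannot be replaced by $(1-\eta)ds$ for any $\eta>0$, whatever polynomial replaces $d^4s^5$. Such a statement, applied with $s+O(\log(ds))$ in place of $s$, would contradict Theorem \ref{thm-lower} for large $s$. The second bound shows that any prescribed level can be exceptional. Furthermore, by Lemma \ref{lem-class}, a learner can output the smallest member of $\cH_d$ containing the positive examples, and it then makes only false-negative errors. So the one-side-error condition of \cite{yuqian}, taken without the error-target independence, does not guarantee more than a polynomial speedup.

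When the VC-dimension is infinite, the usual No-Free-Lunch argument applies on a shattered set.

\begin{proposition}\label{prop-nfl}
Let $X$ be a set of $2^L$ points shattered by $\cH$, with uniform distribution $\mu$. For every algorithm there is an admissible $f$ with $\bar Q_L(1/2)\ge U_L/8$.
\end{proposition}
\begin{proof}
Let $f$ be a uniformly random bijection from $X$ to $\{1,\ldots,2^L\}$. It is admissible. The value of each newly queried point is uniform among the values not yet seen, so $q$ queries hit $G_\ell$ with probability at most $q2^{-\ell}$, for $\ell\le L$. By Markov's inequality, $Q_\ell(1/2)\le2^{\ell-v}$ holds for at most a $2^{1-v}$ fraction of the bijections, for every $v\ge0$. Integrating over $v$ gives $\E[\ell-\log Q_\ell(1/2)]\le1+1/\ln2<3$. Average over $\ell\le L$.
\end{proof}

\begin{corollary}\label{cor-iff}
$VC(\cH)$ is finite if and only if there are $C,\varepsilon>0$ such that, for every $X$ and $\mu$, some algorithm has $\bar Q_L(1/2)\le C\,U_L^{\,1-\varepsilon}$ for all $L$ and all admissible $f$.
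\end{corollary}
\begin{proof}
If $VC(\cH)\le d$, use Corollary \ref{cor-mean} with $\varepsilon=1/(2d)$. Otherwise use Proposition \ref{prop-nfl} with $L\to\infty$.
\end{proof}

We close the comparison with two case studies.

\medskip\noindent{\bf On Sphere and Spike Function Classes:}\\
In a fixed dimension $n$, the bounds of \cite{yuqian} under the error-target independence have exponents $1-1/n$ and $1-1/(2n)$ relative to uniform search. The sublevel sets of Sphere functions are balls, which have VC-dimension $n+1$. Those of Spike functions are Boolean combinations of a bounded number of balls, which have VC-dimension $O(n)$. Corollary \ref{cor-mean} gives the averaged exponents $1-1/(n+1)$ and $1-\Omega(1/n)$ with no error condition, and for all plateau-free functions with such sublevel sets. Methods designed for these particular functions can be much faster.

\medskip\noindent{\bf On Multimodal Function Class:}\\
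Let $\mathcal F_k$ consist of the continuous plateau-free functions on $[0,1]$ whose sublevel sets are unions of at most $k$ intervals, with $\mu$ uniform. These unions have VC-dimension $2k$, but here the right count is $ks$.

\begin{proposition}\label{prop-modes}
Let $k\ge2$. For each $\delta$, one algorithm has $Q_\ell(\delta)=O(k^5s^52^{\ell-s}\Lambda)$ at all but fewer than $ks$ levels, for every $f\in\mathcal F_k$ and every integer $s\ge1$. Conversely, for every algorithm and every $s$, some $f\in\mathcal F_k$ has $Q_\ell(1/2)\ge2^{\ell-s}/(8k^2)$ for all $\ell\le ks$.
\end{proposition}
\begin{proof}
Let $\cH$ be the unions of at most $k$ intervals, use tuples of length $k$, and follow the proof of Lemma \ref{lem-rare}. If $T$ is good and $u\notin T$, the $k+1$ points indexed by $T\cup\{u\}$ are covered by $k$ intervals that contain no other sample. Two of these points are then neighbors in the left-to-right order of the $n$ samples. Hence
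\[
\E\,\varphi_{S,y}(\emptyset)\le\frac kn+\frac{2k}n+\frac{k(k-1)}n\le\frac{3k^2}m .
\]
The proof of Theorem \ref{thm-main} uses the VC-dimension only through Lemma \ref{lem-rare}b). It therefore applies with $d$ replaced by $k$ and $\kappa=48k^3s$, which gives the upper bound.

For the lower bound, place the caps from the proof of Theorem \ref{thm-lower}, with $d=k$, side by side in $[0,1]$, and take the needles to be open intervals. Let $f(x)=x-\sum_j4^j\tau_j(x)$, where $\tau_j$ is the symmetric tent of height $1$ supported on $N_j$. This function is piecewise linear with nonzero slopes and has at most $k$ local minima, so $f\in\mathcal F_k$. The middle half of $N_j$ is better than every solution outside $N_j\cup\cdots\cup N_{k-1}$. So the proof of \eqref{eq-stair} applies for $\ell\ge js+1$, which covers the choice $j=\lceil\ell/s\rceil-1$.
\end{proof}

\section{Discussions and Conclusions}

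This paper determines the worst-case value of a VC-dimension bound in black-box optimization. For plateau-free objectives with sublevel sets in a known class of VC-dimension $d$, a speedup of $2^s/\mathrm{poly}(d,s)$ over uniform search fails at fewer than $ds$ accuracy levels, and the averaged exponent is $1-1/d$. Both are optimal for the class $\cH_d$. No condition on the classification errors is needed.

The results also bear on two questions at the end of \cite{yuqian}. First, the upper bounds hold equally in discrete domains, where having no plateau means having no ties. Second, in the worst case over VC classes, using the last hypothesis can reduce the number of exceptional levels by at most a constant factor for large $s$, since one classification step already achieves $32ds$. We do not know whether the constant $1$ is attainable without memory.

The exceptional levels depend on the objective, and Theorem \ref{thm-lower} shows that this limitation cannot be removed. Three other limitations remain to be studied. Our learner computes probabilities under $\mu$ exactly, and we have not bounded its running time. The evaluations are noiseless, and the sublevel sets must belong to $\cH$ exactly. Finally, Proposition \ref{prop-modes} shows that a particular class can have a smaller constant than its VC-dimension, and finding this constant for every class is open.

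\end{document}
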